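# Normalization and self-averaging in polynomial Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hard margin polynomial Support Vector Machines of fixed degree $p$, with standard gaussian inputs in dimension $n\to\infty$ and $n^{t+o(1)}$ training patterns, $0<t<p$. We give an asymptotic formula for the generalization error that holds for every rule. It covers every normalization of the features if $t$ is not an integer, and every $t$ if the features of degree $p$ dominate the other non-constant ones by a power of $n$. The error need not self-average. On a linear rule, the usual non-normalized cubic machine with a threshold needs of order $n^{4/3}$ patterns, and at one training set size its error is asymptotically uniform on $[0,1/2]$. Without a threshold, a non-normalized machine of degree $p\ge3$ learns this rule on the scale $n$ if $p$ is odd, and on the scale $n^2$ if $p$ is even.

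## 1. Introduction

Worst case bounds say little about the error that a learning machine makes on a given problem. Statistical Mechanics computes this error instead, in the limit of large input dimension $n$. It relies on *self-averaging*: almost all training sets of a given size $\ell$ should produce the same error.

Polynomial Support Vector Machines (SVMs) with suitably normalized features were found in this way to learn features of increasing order on increasing scales of $\ell$ [2, 3]. Risau-Gusman and Gordon [1] examined the role of the normalization for the quadratic mapping

$$\Phi(x)=(x,\;a\,x_1x,\dots,a\,x_nx).$$

They replaced the features by independent gaussian variables, with $\Delta=(n+1)/2$ quadratic features per input and variance $\sigma^2=na^2/\Delta$. They found hierarchical learning for $a=n^{-1/2}$ and none for $a=1$, with a border at $\sigma^4\Delta\sim1$, that is, at $a\sim n^{-1/4}$. They expected their analysis to extend to higher degrees.

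This suggests a question. *What does the actual machine do on that border and beyond it, in any degree? Does it lose its hierarchy, and does it still have a typical error?* The region beyond the border contains the usual kernel $(1+x\cdot x')^p$ of [4].

Later work settles neighbouring problems. For kernel regression, the hierarchy is proved in [5, 6], and deterministic equivalents of the squared error are given in [7]. Gaussian equivalence for classifiers has been studied when the numbers of patterns and features are proportional [8, 9].

The closest results to ours are those of Muthukumar et al. [10]. For gaussian features, they showed that classification can succeed while regression fails, because only the ratio of the surviving signal to the noise matters. Sufficient conditions for this with kernels are given in [11] and, for the SVM, in [12]. Those conditions ensure that the error vanishes, but do not give its value at the transition.

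Two other phenomena are related to ours. A macroscopic class imbalance can dominate the output of a least squares SVM [13]. With a fixed number of patterns and spiked inputs, the SVM keeps some randomness as $n\to\infty$ [14]. In the examples below the inputs are isotropic, the classes are equally likely and $\ell\to\infty$.

We answer the question for standard gaussian inputs, fixed degree $p$ and $\ell=n^{t+o(1)}$ with $0<t<p$. Integer values of $t$ are allowed when the features of degree $p$ dominate, as they do on the border and beyond it. Neither replicas nor gaussian features are used. The error is asymptotically a function of one random variable, the fluctuation of the class sizes in the training set. This has three consequences.

- Self-averaging fails on a linear rule in three cases: for the quadratic machine on the border, for non-normalized machines of even degree $p\ge4$, and for non-normalized machines of odd degree $p\ge3$ with a threshold.
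- Non-normalized machines of degree $p\ge3$ do learn hierarchically, taking two orders at each step.
- For the rules $\operatorname{sign}(x_1\cdots x_k)$, the number of patterns needed is not monotone in the normalization. When $p\ge3$, the border is an isolated optimum within the family $(1+n^{-\gamma}x\cdot x')^p$, $0\le\gamma<1$.

Section 2 defines the machines, and section 3 gives the general formula. Its applications are in section 4, followed by a comparison with [1] in section 5 and a conclusion. The theorems are proved in the Appendix.

## 2. The Model

The training patterns $(x_i,y_i)$, $i=1,\dots,\ell$, are independent copies of $(x,y)$, where $x$ is standard gaussian in $\mathbb R^n$ and $y=\pm1$. The *rule* is the law of $y$ given $x$. It may be noisy and may depend on $n$. Subscripts denote coordinates in the formulas for rules, and patterns elsewhere.

Fix $p\ge2$. The mapping $\Phi(x)=(\sqrt{c_m}\,x^{\otimes m})_{0\le m\le p}$ has kernel

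$$K(x,x')=\sum_{m=0}^p c_m\,(x\cdot x')^m,\qquad c_m\ge0,\quad c_p>0. \tag{1}$$

The normalization is the dependence of the $c_m$ on $n$. We call the machine *non-normalized* if they do not depend on $n$ and $c_{p-1}>0$.

Let $\mathcal F$ be the space of polynomials that are linear in $\Phi$, and let $\|f\|_K$ be the smallest norm of a weight vector representing $f$. The SVM and its generalization error are

$$\hat f=\operatorname{argmin}\{\|f\|_K:\ y_if(x_i)\ge1\ \text{for all } i\},\qquad \epsilon_g=P\big(y\hat f(x)\le0\mid\text{training set}\big). \tag{2}$$

As in [1], there is no threshold unless we say so. A machine *with a threshold* may add a constant to $f$ at no cost.

Throughout, $\ell=n^{t+o(1)}$ with $0<t<p$, and at least one of the following holds.

**(A)** $t$ is not an integer.

**(B)** For some fixed $\eta>0$, $\;c_mn^m\le n^{-\eta}c_pn^p$ for all $1\le m<p$.

Non-normalized machines satisfy (B). So does the quadratic mapping on the border, whose kernel is $x\cdot x'+a^2(x\cdot x')^2$.

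Put $q=\lceil t\rceil-1$ and

$$\lambda_k=\sum_{j\ge0}\frac{(k+2j)!}{2^j\,j!}\,n^j\,c_{k+2j},\qquad \rho=\sum_{m>q}c_mn^m,\qquad \mu_k=\frac{\ell\lambda_k}{\rho}, \tag{3}$$

with $c_m=0$ for $m>p$. Under (B), $\rho\sim c_pn^p$. The number $\lambda_k$ is the asymptotic eigenvalue of the kernel at order $k$. Comparing coefficients shows that $\lambda_{k+2}\le p\lambda_k/n$.

## 3. Signal and Noise

Write $x=\sqrt n\,r\,\omega$ with $|\omega|=1$. Let $Y_k(\omega,\omega')$ be the reproducing kernel of the spherical harmonics of degree $k$, so that $Y_k(\omega,\omega)=N_k\sim n^k/k!$. The Funk–Hecke formula (see [15] for its use with these kernels) gives

$$(\omega\cdot\omega')^m=\sum_{k+2j=m}\kappa_{mk}Y_k(\omega,\omega'),\qquad \kappa_{mk}=\frac{m!}{2^j j!}\prod_{i=0}^{k+j-1}\frac1{n+2i}. \tag{4}$$

Accordingly $K=K_L+K_U$, where $K_L$ collects the harmonic degrees $k\le q$ and $K_U$ the others. Put $d(x)=K_U(x,x)$, which is close to $\rho$.

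It was noticed in [2], for $\ell\propto n$, that the upper features act as quadratic slack variables. We therefore define the *signal* $\bar f$ as the minimizer over $\mathcal F$ of

$$J(f)=E\Big[\frac{\rho}{d(x)}\,\big(1-yf(x)\big)_+^2\Big]+\frac\rho\ell\,\|f\|_K^2 . \tag{5}$$

The *noise* amplitudes and the class imbalance are

$$s_k=\sqrt{\frac{n^k}{k!\,\ell}}\;\frac{\mu_k}{1+\mu_k},\qquad s^2=\sum_{k=1}^ps_k^2,\qquad Z_\ell=\frac1{\sqrt\ell}\sum_{i=1}^\ell(y_i-Ey). \tag{6}$$

Let $H(u)$ be the probability that a standard gaussian variable exceeds $u$.

**Theorem 1.** *Under (A) or (B), and for every rule, the SVM exists with probability tending to one, and*

$$\epsilon_g-E_{x,y}\,H\!\left(\frac{y\,[\,\bar f(x)+s_0Z_\ell\,]}{s}\right)\longrightarrow0\quad\text{in probability}. \tag{7}$$

The noise of order $k\ge1$ is spread over about $n^k/k!$ directions, and is averaged by the test pattern. The noise of order $0$ occupies a single direction, and is not. Thus (7) can be random when $s_0$ is not small compared with $s$ and with the signal.

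The amplitudes $s_0$ and $s$ always tend to zero, and the signal often does too. The main task of the proof is therefore to approximate $\hat f$ with an error that is small *relative to these quantities*.

## 4. Results

We first describe the stages at which the signal is of order one or larger. For a polynomial $f$, let $f_k$ be its Hermite component of order $k$, and let $\|\cdot\|$ be the gaussian $L^2$ norm.

**Theorem 2.** *Assume (A) or (B), and $\mu_k\to\tau_k\in[0,\infty]$ for each $k$. Let the rule be a fixed one that depends on finitely many coordinates. On polynomials of degree at most $p$ in these coordinates, put*

$$F(f)=E\big(1-yf\big)_+^2+\sum_k\|f_k\|^2/\tau_k, \tag{8}$$

*where $\tau_k=0$ forces $f_k=0$. If $\inf F=0$, then $\epsilon_g\to0$ in probability. Otherwise $F$ has a unique minimizer $f^*$, and if $f^*\ne0$, then $\epsilon_g\to P(yf^*<0)$ in probability.*

Generalization can begin well before these stages. We locate its onset for a rule of each order.

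**Theorem 3.** *Let $y=\operatorname{sign}(x_1\cdots x_k)$, with $1\le k\le p$ and $\lambda_k>0$.*

*(i) Assume (A) or (B). If $\liminf\mu_k>0$, then $\epsilon_g\to0$ in probability. If $\mu_k\to0$, then (7) holds with $\bar f$ replaced by $(2/\pi)^{k/2}\mu_k\,x_1\cdots x_k$.*

*(ii) Assume (B) and $\lambda_j/(c_pn^p)=n^{-t_j+o(1)}$ for every $j$, with $t_k$ finite, and with $t_j=\infty$ if $\lambda_j=0$. Put*

$$\beta_k=\max_{0\le j\le p}\ \min\Big\{\,j+2(t_k-t_j),\ \frac{j+2t_k}{3}\Big\}. \tag{9}$$

*Then, in probability, $\epsilon_g\to1/2$ if $t<\beta_k$, and $\epsilon_g\to0$ if $t>\beta_k$.*

*Both parts hold for the machine with a threshold, with $s_0=\ell^{-1/2}$ and $t_0=-\infty$.*

The term $j=k$ shows that $\beta_k\ge k$. Since $t_{k+2}\ge t_k+1$, we also have $\beta_{k+2}\ge\beta_k+2/3$. In the setting of (ii), no normalization can merge or reverse two onset exponents of the same parity.

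**The dependence on the normalization.** Consider the kernels $(1+n^{-\gamma}x\cdot x')^p$ with $0\le\gamma<1$, which satisfy (B). The border of [1] corresponds to $\gamma=1/2$. Let $\iota_k=0$ if $p-k$ is even, and $\iota_k=1$ otherwise.

For $\gamma\le1/2$, equation (3) gives $t_j=(p+j)/2+(1/2-\gamma)\iota_j$. The first entry of the minimum in (9) is then $k+(1-2\gamma)(\iota_k-\iota_j)$. It is largest at $j=p$, where it is the smaller of the two entries because $t_k\le p$. Hence

$$\beta_k=k+(1-2\gamma)\,\iota_k .$$

For $\gamma>1/2$, we have $t_j=(1-\gamma)p+\gamma j$, and the first entry is $k+(2\gamma-1)(k-j)$. It exceeds $k$ exactly when $j<k$. So $\beta_k=k$ if and only if $(k-1+2t_k)/3\le k$, that is, $(1-\gamma)(p-k)\le1/2$.

Therefore $\beta_k=k$ for all $1\le k<p$ if and only if

$$\gamma=\frac12\qquad\text{or}\qquad\gamma\ge1-\frac1{2(p-1)}.$$

For $p\ge3$ the border is isolated in this set. For instance, the cubic machine learns a linear rule with exponent $1$ for $\gamma\le1/2$ and for $\gamma\ge3/4$, but with exponent $6/5$ at $\gamma=3/5$.

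**Non-normalized machines.** Here (3) gives

$$\mu_k\sim\begin{cases}\dfrac{p!}{2^jj!}\;\ell\,n^{-(p+k)/2},&k=p-2j,\\[3mm] \dfrac{c_{p-1}}{c_p}\,\dfrac{(p-1)!}{2^jj!}\;\ell\,n^{-(p+k+1)/2},&k=p-1-2j.\end{cases} \tag{10}$$

Thus $t_k=\lceil(p+k)/2\rceil$. At non-integer $t$, the orders $k\le2\lfloor t\rfloor-p$ are free in (8) and the others are absent. The orders therefore enter in pairs. The onset exponents, computed as for $\gamma=0$, are

$$\beta_k=k+\iota_k\ \ \text{without a threshold},\qquad \beta_k=\max\Big\{k+\iota_k,\ \tfrac23\big\lceil\tfrac{p+k}2\big\rceil\Big\}\ \ \text{with one}. \tag{11}$$

For $p=7$ with a threshold, $\beta_1=8/3$ and $\beta_3=10/3$, so the gap $2/3$ is attained.

**Learning curves at the onset.** Let $G$ and $Z$ be standard gaussian, and define

$$\mathcal E(\Gamma,u)=\tfrac12\,E\big[H(\Gamma|G|+u)+H(\Gamma|G|-u)\big].$$

For $\Gamma>0$, this continuous function of $u$ equals $\pi^{-1}\operatorname{arccot}\Gamma<1/2$ at $u=0$, and tends to $1/2$ as $|u|\to\infty$. So $\mathcal E(\Gamma,bZ)$ is not constant when $b>0$.

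**Corollary 4.** *Let $y=\operatorname{sign}x_1$ and $\alpha>0$. The following limits hold in distribution.*

*(a) For a non-normalized machine of odd degree $p\ge3$, with $\ell\sim\alpha n$,*

$$\epsilon_g\to\frac1\pi\operatorname{arccot}\sqrt{\frac{2\alpha}{\pi}\,\frac{(p!!)^2}{(2p-1)!!}}\;.$$

*(b) For a non-normalized machine of even degree $p\ge4$, with $\ell\sim\alpha n^2$, we have $\epsilon_g\to\mathcal E(\Gamma,bZ)$, where*

$$\Gamma=\frac{c_{p-1}}{c_p}\,B\sqrt{\frac{2\alpha}\pi},\qquad B^2=\frac{((p-1)!!)^2}{(2p-1)!!-((p-1)!!)^2}.$$

*Here $b=B$ if $p\ge6$, and $b=B/(1+3\alpha)$ if $p=4$.*

*(c) For the quadratic mapping of [1], with $a=a_0n^{-1/4}$, $a_0>0$ and $\ell\sim\alpha n$, we have $\epsilon_g\to\mathcal E(\Gamma,bZ)$, where*

$$\Gamma^2=\frac{2\alpha}{\pi(1+2a_0^4)},\qquad b=\frac{a_0^2}{(1+\alpha)\sqrt{1+2a_0^4}}.$$

*(d) For a non-normalized machine of odd degree $p\ge3$ with a threshold, and $\ell\sim\alpha n^{(p+1)/3}$,*

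$$\epsilon_g\to\Big|H(Z/\Gamma)-\tfrac12\Big|,\qquad\Gamma=\sqrt{2/\pi}\;p!!\;\alpha^{3/2}.$$

*In particular, for $p=3$ and $\ell\sim(\pi/18)^{1/3}n^{4/3}$, the limit is uniform on $[0,1/2]$.*

*Proof.* In every case $\mu_k\to0$ for $k\ge1$, and $Z_\ell\to Z$ in distribution. We apply Theorem 3(i). In cases (a)–(c), $\Gamma=\lim\sqrt{2/\pi}\,\mu_1/s$ and $b=\lim s_0/s$.

For (a) and (b), insert (10) in (6). The orders $k=p-2j$ with $\mu_k\to0$ have $s_k^2\sim\ell n^{-p}(p!/2^jj!)^2/k!$, while the other parity contributes $O(\ell n^{-p-1})$. Parseval's identity for the Hermite expansion of $G^p$ gives

$$\sum_{k+2j=p}\frac1{k!}\Big(\frac{p!}{2^jj!}\Big)^2=(2p-1)!!.$$

For even $p$, the term $k=0$ belongs to $s_0$. In (b), $\mu_0\to3\alpha$ if $p=4$, and $\mu_0\to0$ otherwise.

For (c), $\lambda_0=a^2n$, $\lambda_1=1$, $\lambda_2=2a^2$ and $\rho\sim a^2n^2$. Hence $\mu_0\to\alpha$ and

$$\frac{\rho^2}{\ell n}\,(s_0^2,s_1^2,s_2^2)\to\Big(\frac{a_0^4}{(1+\alpha)^2},\,1,\,2a_0^4\Big).$$

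For (d), $s^2/s_0^2=O(\ell^2n^{-p})\to0$ and $\sqrt{2/\pi}\,\mu_1/s_0\to\Gamma$. The limiting error is the probability that $x_1$ lies between $0$ and $-Z/\Gamma$. When $\Gamma=1$, the variable $H(Z)$ is uniform on $[0,1]$. ∎

## 5. Discussion

Treating the features as independent centered variables amounts to keeping only the term $j=0$ of $\lambda_k$ in (3). The other terms come from the mean of $x_\nu^2$, the correlation of $x_\nu^2x_\mu$ with $x_\mu$, and so on. Each of the many features of high degree carries a little of the low orders, and these contributions add up. Without normalization they are much larger than those of the low degree features themselves. They produce the hierarchy (11) and its dependence on parity.

For $p=2$, the only such term is $a^2n$ in $\lambda_0$. This explains why much of the picture of [1] survives. Equation (11) confirms that the non-normalized quadratic machine does not learn a linear rule for any $t<2$. In Corollary 4(c), $2a_0^4$ is the limit of $\sigma^4\Delta$, and $\Gamma$ agrees with the overlap found in [1] at small $\alpha$. What the independent feature model misses is the random offset $bZ$. Its conclusion that normalization is necessary for hierarchical learning does not extend to $p\ge3$.

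The offset $s_0Z_\ell$ tends to zero, so it leaves no trace in the limit of a mean squared error. It matters for classification because the sign of $\hat f$ is unaffected by the overall scale. A threshold makes the offset as large as possible, namely of order $\ell^{-1/2}$. By (11), adding a threshold to the non-normalized machine of odd degree $p\ge3$ raises the exponent for a linear rule from $1$ to $(p+1)/3$.

We have not treated $t\ge p$, nor integer $t$ when (B) fails. In those cases a block of features can be near its capacity, and the matrix estimates of the Appendix need not hold. When $\epsilon_g\to0$, our results give no rate.

## 6. Conclusion

For gaussian inputs and under (A) or (B), formula (7) determines the asymptotic generalization error of a polynomial SVM from the rule, the normalization and the class imbalance of the training set. From degree three onwards, removing the normalization changes the hierarchy without destroying it. At the onset of learning, even the usual polynomial machine may have no typical error, and its learning curve must then be described by a probability law.

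## Appendix

### A.1. Conventions and tools

Multiplying $K$ by a constant does not change $\hat f$, so we take $\rho=1$. We use $|\cdot|$ for Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the $L^2$ product. The positive constants $C,c$ do not depend on $n$, which is taken large. Limits and the symbols $o,O$ for random quantities are meant in probability. It suffices to prove each limit along a subsequence of any given subsequence.

We use four standard facts.

**(H)** Hypercontractivity [16]. If $P$ is a vector valued polynomial of bounded degree in gaussian variables, then $(E|P|^j)^{1/j}\le C_j(E|P|^2)^{1/2}$. For polynomially many such $P$, it follows that $E\max|P|^2\le n^{o(1)}\max E|P|^2$.

**(CW)** Carbery–Wright [17]. A nonzero real polynomial $f$ of degree at most $p$ in gaussian variables satisfies $P(|f|\le\varepsilon\|f\|)\le C\varepsilon^{1/p}$.

**(R)** Rudelson's inequality [18, Theorem 5.48]. Let $v_1,\dots,v_N$, with $N\le\ell$, be independent vectors with common second moment matrix $\Sigma$. Put $V=E\max|v_i|^2$. Then

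$$E\Big|\sum v_iv_i^T-N\Sigma\Big|\le C\big(\sqrt{\ell|\Sigma|V\log\ell}+V\log\ell\big).$$

**(VC)** The empirical frequencies of half-spaces of $\mathbb R^D$ differ from their probabilities by $O(\sqrt{(D+1)/\ell})$, uniformly [19, §8.3]. Hence, if $\varphi$ has bounded variation, $\ell^{-1}\sum\varphi(y_if(x_i))-E\varphi(yf)\to0$ uniformly over $f$ in a linear space of dimension $o(\ell)$.

For $k>q$, definition (3) gives $n^k\lambda_k\le c_kn^kk!+C/n\le C$. Under (B), the middle expression is polynomially small if $k<p$. In both cases (A) and (B), there is therefore $\delta>0$ such that

$$\ell\ge n^{q+\delta},\qquad\mu_k\le n^{-\delta}\quad(k>q). \tag{12}$$

Put $\nu^2=s_0^2+s^2$. Since $s_k^2\le n^k/\ell$ for $k\le q$, and $s_k^2\le\mu_kn^k\lambda_k$ for $k>q$, we have $\nu\to0$.

By (4), $d(x)$ is a convex combination of the powers $r^{2m}$, up to a uniform factor $1+o(1)$. So $d$ and $1/d$ tend to $1$ in every $L^j$, and $\max_i|d_i-1|\to0$, where $d_i=d(x_i)$.

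### A.2. The spectrum

Let $T=T_L+T_U$ be the integral operator of $K$. The corresponding decomposition $\mathcal F=\mathcal F_L\oplus\mathcal F_U$ is orthogonal for both norms, and $\|f\|_K^2=\langle f,T^{-1}f\rangle$.

At harmonic degree $k$, the operator $T$ acts only on the radial variable, through

$$\sum_ja_j\,r^{k+2j}\otimes r^{k+2j},\qquad a_j=c_{k+2j}\,n^{k+2j}\kappa_{k+2j,k}.$$

We have $\sum_ja_j\sim\lambda_k$, $\sum_{j\ge1}a_j\le Cn\lambda_{k+2}$, and $\|r^m-1\|=O(n^{-1/2})$.

If $\lambda_k>0$, this radial operator divided by $\lambda_k$ approaches $1\otimes1$ in norm. Its top eigenvalue is thus $(1+o(1))\lambda_k$, with a unit eigenfunction $\psi_k$ satisfying $\|\psi_k-1\|\to0$. If $\lambda_k=0$, we set $\psi_k=1$.

For a unit radial function $v$ orthogonal to $r^k$, the quadratic form equals

$$\sum_{j\ge1}a_j\langle v,r^{k+2j}-r^k\rangle^2\le C\lambda_{k+2}.$$

By the min-max principle, the other nonzero radial eigenvalues, of which there are at most $p$, are at most $C\lambda_{k+2}$. In particular,

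$$D:=\dim\mathcal F_L\le Cn^q,\qquad \ell\,|T_U|\le Cn^{-\delta}.$$

Let $\tilde T=T(1+\ell T)^{-1}$, with kernel $\tilde K$, and let $\tilde\lambda_k=\lambda_k/(1+\mu_k)$. The secondary eigenvalues at degree $k$ contribute $O(n^{-2}s_{k+2}^2)$ to $\ell\operatorname{tr}\tilde T^2$. Therefore

$$\ell\operatorname{tr}\tilde T^2\sim\nu^2,\qquad \ell\,E\Big(\tilde K(x,x')-\sum_k\tilde\lambda_kY_k(\omega,\omega')\Big)^2=o(\nu^2), \tag{13}$$

where $x,x'$ are independent. Also $\ell\operatorname{tr}T_U^2\le C\nu^2$.

### A.3. The sample matrices

The estimates of this subsection are of the kind used in [5, 6], and we include a proof.

Let $z(x)\in\mathbb R^D$ list an orthonormal eigenbasis of $\mathcal F_L$, with diagonal eigenvalue matrix $\Lambda$. We identify elements of $\mathcal F_L$ with their coordinate vectors. Let $A$ have rows $z(x_i)$. Let $M_{ij}=K_U(x_i,x_j)$ for $i\ne j$, and $M_{ii}=0$. We claim that

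$$|A^TA/\ell-1|\to0,\qquad|M|\to0. \tag{14}$$

The first limit follows from (R) and (12), because $E\max|z(x_i)|^2\le n^{o(1)}D$.

For the second, $M$ is four times the average, over subsets $I$, of the matrix that retains only its block $I\times I^c$. Given the patterns in $I^c$, the rows of that block are independent. Their second moment matrix is bounded by $|T_U|$ times the Gram matrix of $K_U$ on $I^c$. Its norm is thus at most $|T_U|(|M|+\max d_i)$.

By (H), the largest squared norm of a row has expectation at most $n^{o(1)}\ell\operatorname{tr}T_U^2\le n^{-\delta+o(1)}$, and $E\max d_i\le n^{o(1)}$. Now (R) gives

$$(E|M|)^2\le n^{-\delta+o(1)}(1+E|M|),$$

which proves (14).

The Gram matrix of $K_U$ is consequently $1+o(1)$ in operator norm, so the SVM exists. Moreover, uniformly in $v\in\mathbb R^\ell$,

$$\Big\|\sum_iv_iK_U(x_i,\cdot)\Big\|^2\le C|T_U|\,|v|^2=o(1)\,|v|^2/\ell . \tag{15}$$

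### A.4. Approximation at order one

Write $\hat f=\sum w_iK(x_i,\cdot)$ with $y_iw_i\ge0$, and let $g$ be its component in $\mathcal F_L$. The Kuhn–Tucker conditions are

$$g=\Lambda A^Tw,\qquad d_iw_i=y_i(1-y_iu_i)_+,\qquad u=Ag+Mw. \tag{16}$$

They imply $|w|^2/2\le\|\hat f\|_K^2=\sum|w_i|\le\sqrt\ell\,|w|$. Hence $|Mw|=o(\sqrt\ell)$ and, by (15), $\|\hat f-g\|\to0$.

Put

$$\hat J(f)=\frac1\ell\sum_i(1-y_if(x_i))_+^2+\frac1\ell\|f\|_K^2.$$

By (16), $g$ minimizes over $\mathcal F_L$ the same functional with weights $1/d_i$ and with $f(x_i)$ shifted by $(Mw)_i$. The square roots of these two functionals agree up to a factor $1+o(1)$ and an additive $o(1)$, uniformly in $f$. Since $\hat J(0)=1$,

$$\hat J(g)\le\min_{\mathcal F_L}\hat J+o(1). \tag{17}$$

We also have $J(\bar f)\le J(0)\le2$. So $\|\bar f\|_K^2\le2\ell$, and the upper component of $\bar f$ satisfies $\|\bar f_U\|^2\le2\ell|T_U|\to0$.

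We need a growth inequality. Suppose that $f\in\mathcal F$ and $P(yf\le1-\varepsilon)\ge\varepsilon$ for a fixed $\varepsilon>0$. Then

$$J(f+v)\ge J(f)+J'(f)v+c\min(\|v\|^2,1)\qquad(v\in\mathcal F). \tag{18}$$

Indeed, on that event the loss exceeds its tangent approximation by at least $\min(v^2,\varepsilon^2)/d$. By (CW), on a subevent of probability at least $\varepsilon/2$ we have both $d\le2$ and $|v|\ge c\|v\|$. The remaining terms are convex, which proves (18).

*Case 1: $J(\bar f)\to0$.* Markov's inequality, $\max d_i\to1$ and $\|\bar f_U\|\to0$ give $\hat J(\bar f_L)\to0$. Then $\hat J(g)\to0$ by (17), and (VC) gives $P(yg\le1/2)\to0$. Since $\|\hat f-g\|\to0$, we obtain $\epsilon_g\to0$. The second term of (7) also vanishes, because $P(y\bar f\le1/2)\to0$ and $\nu\to0$. Theorem 1 holds in this case.

*Case 2: $J(\bar f)\ge c$.* Let $W=(1-y\bar f)_+$. Stationarity in the direction $\bar f$ gives $J(\bar f)=E[W/d]$. Also $E[W^2/d]\le2$. For any $\varepsilon\in(0,1)$, therefore,

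$$c\le4\varepsilon+C\varepsilon^{-1}P(\varepsilon\le W\le1/\varepsilon)^{1/2}.$$

For a small fixed $\varepsilon$, the event on the right has probability bounded below. Thus (18) applies at $\bar f$. Since $\bar f$ is bounded on this event, (CW) gives $\|\bar f\|\le C$.

Chebyshev's inequality and (H) now yield $\hat J(\bar f_L)\le J(\bar f)+o(1)$. On any bounded $L^2$ ball of $\mathcal F_L$, we have $\hat J\ge J-o(1)$ uniformly. To see this, truncate the loss at a level $B$ and apply (VC). By (H), the truncation changes the expected loss by at most $C/B$, and the weight $1/d$ changes it by $o(1)$.

Take $f$ on the segment from $\bar f_L$ to $g$, at distance $\min(1,\|g-\bar f_L\|)$ from $\bar f_L$. Convexity and (17) give $J(f)\le J(\bar f)+o(1)$. By (18), $\|f-\bar f\|\to0$. Hence

$$\|g-\bar f\|\to0,\qquad\|\hat f-\bar f\|\to0. \tag{19}$$

### A.5. Approximation relative to the signal and the noise

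We remain in Case 2. Put $\tilde y=y/d(x)$ and

$$h=\sum_i\tilde y_i\tilde K(x_i,\cdot),\qquad\bar h=Eh=\ell\tilde T\tilde y,\qquad\theta=\|\bar f\|+\nu.$$

Operators act on a function of $(x,y)$ through its conditional expectation given $x$. By (13) and (H), $E\|h-\bar h\|^2\le C\nu^2$. We prove that

$$\|\hat f-\bar f-(h-\bar h)\|=o(\theta). \tag{20}$$

If $\|\bar f\|$ is bounded below, this follows from (19). Suppose then that $\|\bar f\|\to0$, so that $\|g\|\to0$ and $\theta\to0$.

*The signal.* Stationarity of $J$ reads $\bar f=\ell T(\tilde y-\bar f+\zeta)$, where

$$\zeta=\bar f\,(1-1/d)+y(y\bar f-1)_+/d.$$

Since $(y\bar f-1)_+\le\bar f^2$, (H) gives $\|\zeta\|=o(\|\bar f\|)$. As $\bar f-\bar h=\ell\tilde T\zeta$ and $|\ell\tilde T|\le1$,

$$\|\bar f-\bar h\|=o(\|\bar f\|). \tag{21}$$

It remains to show that $\|\hat f-h\|=o(\theta)$. Note that $\|h\|=O(\theta)$.

*The field of the upper features.* Let $e=M\tilde y$, where $\tilde y$ now denotes the vector $(\tilde y_i)$. Then $e_i$ is the value at $x_i$ of the polynomial $\sum_{j\ne i}\tilde y_jK_U(x_j,\cdot)$, which is independent of $x_i$.

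The mean of this polynomial has norm at most $C\|\bar h\|$. Its fluctuation is a sum of independent centered terms, so the fourth moment of its norm is at most $C(\ell\operatorname{tr}T_U^2)^2\le C\nu^4$. By (H),

$$Ee_i^4\le C\theta^4. \tag{22}$$

Next, $A^Te=\sum_{i\ne j}X_{ij}$ with $X_{ij}=z(x_i)K_U(x_i,x_j)\tilde y_j$. The integral of $X_{ij}$ over $x_i$ vanishes, since $\mathcal F_L\perp\mathcal F_U$. So $E[X_{ij}\cdot X_{i'j'}]=0$ unless $i=i'$ or $(i',j')=(j,i)$. By (22), Hölder's inequality and (H),

$$E|A^Te|^2\le\sum_iE\big[|z(x_i)|^2e_i^2\big]+\ell^2E|X_{12}|^2\le C\ell D\theta^2.$$

Since $D=o(\ell)$, we obtain

$$|A^Te|=o(\ell\theta). \tag{23}$$

*Removing the positive part.* Put $\Theta=\|g\|+\theta$. By (16), $|w_i-\tilde y_i|\le|u_i|/d_i$ and $u=Ag+e+M(w-\tilde y)$. Using (14) and (22),

$$|w-\tilde y|=O(\sqrt\ell\,\Theta),\qquad|u-Ag-e|=o(\sqrt\ell\,\Theta). \tag{24}$$

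Write $d_iw_i=y_i-u_i+\chi_i$, with $\chi_i=y_i(y_iu_i-1)_+$. Then

$$|\chi_i|\le\big(|g(x_i)|-\tfrac12\big)_++e_i^2+|(u-Ag-e)_i|.$$

The last two terms form vectors of norm $o(\sqrt\ell\,\Theta)$.

For the first term, assume $g\ne0$ and put $v=g/\|g\|$. Fix $B>0$. With probability tending to one, $B\|g\|^2\le1/4$, and then

$$\frac1{\ell\|g\|^2}\sum_i\big(|g(x_i)|-\tfrac12\big)_+^2\le\frac1\ell\sum_iv(x_i)^2-\frac1\ell\sum_i\min(v(x_i)^2,B)\le\frac CB+o(1).$$

The last step uses (14) for the first sum, and (VC) and (H) for the second. As $B$ is arbitrary, $|\chi|=o(\sqrt\ell\,\Theta)$. Since $d_i\to1$ uniformly, we conclude that

$$w=\tilde y-Ag-e+w',\qquad|w'|=o(\sqrt\ell\,\Theta).$$

*Solving for $\hat f$.* Insert this in $g=\Lambda A^Tw$. With $\tilde\Lambda=\Lambda(1+\ell\Lambda)^{-1}$, we get

$$g-h_L=\tilde\Lambda\big[-(A^TA-\ell)g-A^Te+A^Tw'\big].$$

Since $|\tilde\Lambda|\le1/\ell$, equations (14) and (23) give $\|g-h_L\|=o(\Theta)$. In particular $\Theta=O(\theta)$.

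By (15) and (24), the upper component of $\hat f$ is within $o(\theta)$ of

$$\sum_i\tilde y_iK_U(x_i,\cdot)=(1+\ell T_U)h_U,$$

which is within $o(\theta)$ of $h_U$. This proves (20).

### A.6. End of the proof of Theorem 1

Let $S=\sum_{k\ge1}\tilde\lambda_kY_k$, and define

$$\xi(x)=\sum_i\big(y_iS(\omega_i,\omega)-E[y_iS(\omega_i,\omega)]\big).$$

In the centered sum $h-\bar h$, replace $\tilde y_i$ by $y_i$, and then $\tilde K$ by $\tilde\lambda_0+S$. By (H) and (13), each replacement has mean squared norm $o(\nu^2)$. As $s_0=\sqrt\ell\,\tilde\lambda_0$, equation (20) becomes

$$\|\hat f-\bar f-s_0Z_\ell-\xi\|=o(\theta). \tag{25}$$

Condition on two independent test patterns $(x,y)$ and $(x',y')$. The vector $(Z_\ell,\xi(x)/s,\xi(x')/s)$ is $\ell^{-1/2}$ times a sum of independent, identically distributed centered vectors. Their fourth moments are bounded, by (H) applied to each homogeneous harmonic polynomial and the independence of $r$ and $\omega$.

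We compute the covariance. Before centering, the summand is $y_i$ times

$$\big(1,\ \sqrt\ell\,S(\omega_i,\omega)/s,\ \sqrt\ell\,S(\omega_i,\omega')/s\big).$$

Since $y_i^2=1$, its second moments do not depend on the rule. The diagonal ones tend to $1$. The only nonzero off-diagonal one is $\ell s^{-2}\sum_{k\ge1}\tilde\lambda_k^2Y_k(\omega,\omega')$. It tends to zero in $L^2$, because $EY_k(\omega,\omega')^2=N_k=o(N_k^2)$.

The means of the last two coordinates, as functions of the test patterns, have $L^2$ norm at most $\sqrt\ell\max_{k\ge1}\tilde\lambda_k/s=O(n^{-1/2})$.

Pass to a subsequence on which $\operatorname{Var}y$ converges. By the Lyapunov central limit theorem, the conditional law of the vector tends in probability to that of independent centered gaussian variables $(Z',G,G')$, with variances $(\lim\operatorname{Var}y,1,1)$.

For a bounded Lipschitz function $\varphi$, set

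$$Q=E_{x,y}\Big[\varphi\Big(\frac{y(\bar f+s_0Z_\ell+\xi)}\theta\Big)-E_G\,\varphi\Big(\frac{y(\bar f+s_0Z_\ell+sG)}\theta\Big)\Big].$$

Then $EQ^2$ is the expectation of the product of two such brackets, one for each test pattern. This product is a bounded, uniformly Lipschitz function of the three-dimensional vector above, since $s_0,s\le\theta$. Its expectation under the gaussian limit is zero. Hence $Q\to0$. By (25), the first argument of $\varphi$ may be replaced by $y\hat f/\theta$.

To pass from $\varphi$ to a step function, note that

$$\|\bar f\|^2+s_0^2\operatorname{Var}y+s^2\ge c\,\theta^2.$$

This is clear if $\|\bar f\|$ is bounded below or if $|Ey|\le1/2$. In the remaining case, (21) gives $\|\bar f\|\ge\frac12|\langle\bar h,\psi_0\rangle|\ge c\,\ell\tilde\lambda_0\ge c\,s_0$.

The central limit theorem for $Z_\ell$, followed by (CW) for the polynomial $\bar f+s_0Z'+sG$, now gives

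$$\limsup P\big(|\bar f+s_0Z_\ell+sG|\le\varepsilon\theta\big)\le C\varepsilon^{1/p}.$$

Bracket the indicator of $(-\infty,0]$ between Lipschitz functions that agree outside $[-\varepsilon,\varepsilon]$, and let $\varepsilon\to0$. Averaging over $G$ gives (7). ∎

In Case 2, the same argument allows $\bar f$ in (7) to be replaced by any polynomial of degree at most $p$ at distance $o(\theta)$ from it.

### A.7. Proof of Theorem 2

Let $P$ be a fixed homogeneous polynomial of degree $k$ in the coordinates of the rule. Its harmonic projection in $\mathbb R^n$ is

$$\sum_j\frac{(-1)^j|x|^{2j}\,\nabla^{2j}P}{2^jj!\,\prod_{i=1}^j(n+2k-2-2i)}.$$

This converges in $L^2$ to the Hermite polynomial $e^{-\nabla^2/2}P$. Replacing its radial factor $r^k$ by $\psi_k$ does not change the limit. Every Hermite component $f_k$ is therefore an $L^2$ limit of eigenfunctions $f_k^{(n)}$ of $T$ with eigenvalues $(1+o(1))\lambda_k$.

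If $F(f)<\infty$, the sum $f^{(n)}=\sum_kf_k^{(n)}$ satisfies $J(f^{(n)})\to F(f)$. Thus $\inf F=0$ implies $J(\bar f)\to0$, and Case 1 applies.

Suppose $\inf F>0$. A minimizing sequence is bounded. Otherwise its normalized limit $v\ne0$ would involve only orders with $\tau_k=\infty$, and would satisfy $yv>0$ almost surely. Then $F(Bv)\to0$ as $B\to\infty$, a contradiction.

So a minimizer $f^*$ exists. Let $f^{(n)}$ be its approximation as above, and let $R=y(1-yf^*)_+$. Stationarity gives $R_k=f^*_k/\tau_k$ whenever $\tau_k>0$. It also gives $E(1-yf^*)_+=F(f^*)>0$, so (18) applies at $f^{(n)}$.

Uniformly over $v\in\mathcal F$ with $\|v\|\le1$ and $\|v\|_K^2\le C\ell$,

$$\tfrac12J'(f^{(n)})v=-\sum_{k\le p}\langle R_k,v\rangle+\sum_{\tau_k>0}\frac{\langle f_k^*,v\rangle}{\tau_k}+o(1)=o(1).$$

Here the terms with $\tau_k>0$ cancel. Those with $\tau_k=0$ vanish, because $|\langle R_k^{(n)},v\rangle|\le C\sqrt{\lambda_k}\,\|v\|_K\le C\sqrt{\mu_k}$.

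Take $v=(\bar f-f^{(n)})/\max(1,\|\bar f-f^{(n)}\|)$. By convexity $J(f^{(n)}+v)\le J(f^{(n)})$, and (18) forces $\|v\|\to0$. Hence $\|\bar f-f^*\|\to0$, which also proves uniqueness. If $f^*\ne0$, it vanishes with probability zero. Since $\nu\to0$, (7) gives the stated limit. ∎

### A.8. Proof of Theorem 3

*Part (i).* Suppose first that $\mu_k\to\tau_k>0$, and apply Theorem 2 along a subsequence on which all the $\mu_j$ converge. If $\tau_k=\infty$, large multiples of $x_1\cdots x_k$ show that $\inf F=0$.

If $\tau_k<\infty$, then $\tau_{k+2}=\tau_{k+4}=\dots=0$. By uniqueness, $f^*$ is odd in each of $x_1,\dots,x_k$, so it is a multiple of $x_1\cdots x_k$. The multiple is positive, since $F$ decreases from $0$ in that direction. In both cases $\epsilon_g\to0$.

Now let $\mu_k\to0$. Both $\bar f$ and $\tilde y$ are odd in each of the first $k$ coordinates and even in the others. They therefore involve only the harmonic degrees $k,k+2,\dots$, and at degree $k$ only the harmonic $\omega_1\cdots\omega_k$. It follows that $\|\bar f\|^2\le C\lambda_k\|\bar f\|_K^2\le C\mu_k\to0$, so Case 2 and (21) apply.

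Among the eigenfunctions involved, the top one tends to $x_1\cdots x_k$. All the others have eigenvalue at most $C\lambda_k/n$. Since $E|x_1\cdots x_k|=(2/\pi)^{k/2}$,

$$\big\|\bar f-(2/\pi)^{k/2}\mu_k\,x_1\cdots x_k\big\|=o(\mu_k).$$

The remark at the end of A.6 completes the proof of (i).

*Part (ii).* For $\lambda_j>0$, definition (6) gives

$$\frac{\mu_k}{s_j}=n^{(t-j)/2-t_k+\max(t_j,t)+o(1)}.$$

The exponent increases strictly with $t$, and vanishes at the minimum displayed in (9).

If $t>\beta_k$, then $\mu_k/\nu\to\infty$. Either alternative of (i) then gives $\epsilon_g\to0$.

If $t<\beta_k$, then $\mu_k=o(\nu)$, and in particular $\mu_k\to0$. We may replace $\bar f$ by $0$ in (7). Since $y$ is balanced and $H(u)+H(-u)=1$, the result is $1/2$.

*The threshold.* Fix a separable training set containing both classes. As $c_0\to\infty$, the cost of the constant term of $f$ vanishes, and the solution of (2) converges to the unique solution with a threshold. That limit is a nonzero polynomial, so the generalization errors converge as well.

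Such training sets have probability tending to one. We may thus choose $c_0(n)$ so large that $\mu_0\to\infty$ and the two errors differ by $o(1)$ in probability. Neither (A) nor (B) restricts $c_0$, and $c_0$ affects neither $\rho$ nor $\lambda_k$ for $k\ge1$. The preceding arguments apply with $s_0\sim\ell^{-1/2}$. ∎
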